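# A Square-Root Law for Regrouping in the Partial PPA Block-wise ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The partial PPA block-wise ADMM divides the blocks of a linearly constrained separable convex program into two groups. Several groupings converge, at different speeds, so one would like to change the grouping during a run. We determine how often this can be done when there are at least three blocks, the penalty and proximal parameters are fixed, and the first and last blocks keep their groups. For all $n\le t$ we construct a convex quadratic program on which every rule that regroups $n$ times in $t$ iterations amplifies the initial error by at least $c\exp(cn^2/t)$. For every prescribed schedule with at least $C\sqrt{t\log t}$ regroupings up to each large time $t$, we construct one finite-dimensional convex program, with a saddle point, on which the iterates are unbounded. Conversely, suppose that two groupings satisfy the known convergence conditions. Then the first bound is sharp up to its constants, and some schedules with order $\sqrt t/\log t$ regroupings converge on every problem with a saddle point. The critical exponent is therefore $1/2$.

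**Keywords:** convex optimization, alternating direction method of multipliers, multiple blocks, regrouping, lower bound.

**AMS classification (2020):** 90C25, 65K05

## 1 Introduction

Consider the separable convex program

$$\min\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b\Big\},\qquad m\ge3. \tag{1.1}$$

The $f_i$ are closed proper convex functions on Euclidean spaces, and they absorb any set constraints. Each $A_i$ has full column rank. We write $f(x)=\sum_i f_i(x_i)$, $Ax=\sum_iA_ix_i$ and $w=(x,\lambda)$, and we always assume that the Lagrangian has a saddle point. The augmented Lagrangian is

$$L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\tfrac\beta2|Ax-b|^2,\qquad\beta>0.$$

Minimizing $L_\beta$ over the blocks in turn and then updating $\lambda$ gives the direct extension of the alternating direction method of multipliers (ADMM), which can diverge [2]. He and Yuan [6] obtained a convergent method by forming two groups of blocks, treating each group in parallel, and adding proximal terms.

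Shen [11] removed the proximal terms from the second group. Let $S$ be the index set of that group. The resulting method computes a predictor $\bar w=T_Sw$ by

$$\begin{cases}
\bar x_i=\arg\min_{x_i'}\ L_\beta(x_i',x_{-i},\lambda)+\frac{\tau\beta}2|A_i(x_i'-x_i)|^2,& i\notin S,\\
\bar x_j=\arg\min_{x_j'}\ L_\beta(\bar x_{S^c},x_j',x_{S\setminus\{j\}},\lambda),& j\in S,\\
\bar\lambda=\lambda-\beta(A\bar x-b),
\end{cases}\tag{1.2}$$

and moves to $w+\alpha(\bar w-w)$. It converges if

$$\tau>m-|S|-1,\qquad 0<\alpha<2-\sqrt{|S|}. \tag{1.3}$$

The grouping strategies of [11] take $S$ to be the last one, two or three blocks. The experiments there show that this choice matters. In robust principal component analysis, one grouping recovers the low-rank part faster and another recovers the sparse part faster. This suggests using several groupings in one run.

Existing results do not say how often that is possible. Each grouping is contractive in its own metric. The variable metric analyses [3, 5] need summable changes of metric, which here allows only finitely many regroupings. Dwell-time theorems for switched systems [8] need a linear rate for each mode, and no such rate holds uniformly for (1.1). The closest work we know is that of Mihić, Zhu and Ye [9], who reassemble the blocks of a cyclic ADMM at random in every iteration. They prove convergence in expectation on equality-constrained quadratic programs, and they give an example in which the iterates nevertheless fail to converge.

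Let $N(t)$ be the number of regroupings up to iteration $t$. We fix $\beta$ and $\tau$, and keep block $1$ in the first group and block $m$ in the second. We prove the following.

1. Any rule, even an adaptive one, with $N(t)\ge n$ amplifies the error by at least $c\exp(cn^2/t)$ on a quadratic program that does not depend on the rule (Theorem 4.1). If two groupings satisfy (1.3), this is sharp up to the constants (Corollary 4.1).
2. Every prescribed schedule with $N(t)\ge C\sqrt{t\log t}$ for all large $t$ diverges on some problem with $8(m-2)$ equality constraints (Theorem 4.2).
3. If two groupings satisfy (1.3), some schedules with $N(t)\asymp\sqrt t/\log t$ converge on every problem (Theorem 3.1).

Thus regrouping in a vanishing fraction of the iterations can already destroy convergence, although infinitely many regroupings can be safe.

Sect. 2 collects preliminaries. Sect. 3 states the algorithm and proves the convergence result. Sect. 4 proves the lower bounds, and Sect. 5 concludes.

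## 2 Preliminaries

### 2.1 Notation

Dividing $f$ and $\lambda$ by $\beta$, we assume $\beta=1$. We write $|\cdot|$ for the Euclidean norm and measure errors by

$$\|w\|^2=\sum_i|A_ix_i|^2+|\lambda|^2 .$$

A *grouping* is a set $S\subset\{1,\dots,m\}$ with $1\notin S$ and $m\in S$. We fix $\tau\ge0$ and put $\kappa=1+\tau$. Each grouping has a fixed step $\alpha_S\in(0,1]$, and $\underline\alpha$ is the smallest of these steps. A grouping is *admissible* if (1.3) holds with $\alpha=\alpha_S$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $m$, $\tau$ and the steps. They may change from line to line.

### 2.2 A variational inequality characterization

Let $S$ be admissible and $q=|S|$. Collect the matrices of the first group in $B_1$ and those of the second in $B_2$. Let $\operatorname{diag}$ denote the block diagonal part, and set

$$H=\begin{pmatrix}\kappa\operatorname{diag}(B_1^\top B_1)-B_1^\top B_1&0&0\\0&\operatorname{diag}(B_2^\top B_2)&0\\0&0&I\end{pmatrix},\quad
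M=\begin{pmatrix}I&0&0\\0&I&0\\0&-B_2&I\end{pmatrix},\quad Q=HM.$$

Put $g_S(w)=w-T_Sw$ and $F(w)=(-A^\top\lambda,\ Ax-b)$. By [11, Lemma 3.1 and (3.4)], the point $\tilde w=w-M^{-1}g_S(w)$ satisfies

$$f(x')-f(\tilde x)+(w'-\tilde w)^\top F(\tilde w)\ge(w'-\tilde w)^\top Q(w-\tilde w)\quad\text{for all }w'. \tag{2.1}$$

The zeros of $g_S$ are the saddle points. By (1.3) and Cauchy–Schwarz, $c\|w\|\le\|w\|_H\le C\|w\|$ and $\|M^{\pm1}w\|\le C\|w\|$.

**Lemma 2.1** *For admissible $S,S'$ and all $w,w'$,*

$$(w-w')^\top H\big(g_S(w)-g_S(w')\big)\ge\big(1-\tfrac{\sqrt q}2\big)\|g_S(w)-g_S(w')\|_H^2, \tag{2.2}$$

$$\|g_{S'}(w)\|\le C\|g_S(w)\|. \tag{2.3}$$

**Proof:** Suppose $g=Md$ has parts $g_1,g_2,g_\lambda$. Then

$$d^\top Qd=\|g\|_H^2+g_\lambda^\top B_2g_2\ge(1-\sqrt q/2)\|g\|_H^2.$$

Write (2.1) for $(S,w)$ and for $(S',w')$, and put $d=w-\tilde w$ and $d'=w'-\tilde w'$. Test each inequality at the other's tilde point and add. The linear part of $F$ is skew-symmetric, so

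$$(\tilde w-\tilde w')^\top(Qd-Q'd')\ge0.$$

For $S=S'$ this gives (2.2). For $w=w'$ it gives $c\|d'\|^2\le d'^\top Q'd'\le C\|d\|\|d'\|$, which implies (2.3). ∎

## 3 The partial PPA block-wise ADMM with regrouping

### 3.1 Algorithm

**Algorithm 1.** Given $w^0$ and a schedule of groupings $S_0,S_1,\dots$, put $\alpha_k=\alpha_{S_k}$ and compute

$$\bar w^k=T_{S_k}w^k,\qquad w^{k+1}=w^k+\alpha_k(\bar w^k-w^k). \tag{3.1}$$

We count regroupings by $N(t)=\#\{1\le k\le t: S_k\ne S_{k-1}\}$.

**Remark 3.1** If $\tau>m-2$ and the steps satisfy (1.3), all grouping strategies of [11] are admissible at once. The lower bounds in Sect. 4 do not need admissibility. In particular, neither a large fixed $\tau$ nor small fixed steps avoid them.

### 3.2 Convergence analysis

**Theorem 3.1** *Suppose an admissible grouping $S$ is used at all iterations except $k_1<k_2<\cdots$, where other admissible groupings are used. Put $k_0=-1$ and $\ell_j=k_j-k_{j-1}-1$. Assume that $\ell_j\ge1$ and $\Gamma=\sum_j1/\ell_j<\infty$. Then $w^k$ converges to a saddle point, and every saddle point $w^*$ satisfies*

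$$\sup_k\|w^k-w^*\|\le Ce^{C\Gamma}\|w^0-w^*\|. \tag{3.2}$$

**Proof:** Let $H$ be the metric of $S$, and put $D_k=\|w^k-w^*\|_H$ and $R_k=\|g_S(w^k)\|_H$. When $S_k=S$, apply (2.2) to $(w^k,w^*)$ and to $(w^k,w^{k+1})$. This gives the standard estimates (compare [7, 11])

$$D_{k+1}^2\le D_k^2-cR_k^2,\qquad R_{k+1}\le R_k.$$

Hence $D_{k_j}^2+c\ell_jR_{k_j}^2\le D_{k_{j-1}+1}^2$. By (2.3), $D_{k_j+1}\le D_{k_j}+CR_{k_j}$. Cauchy–Schwarz now yields

$$D_{k_j+1}^2\le\Big(1+\frac C{\ell_j}\Big)\Big(D_{k_j}^2+\frac c2\ell_jR_{k_j}^2\Big)\le\Big(1+\frac C{\ell_j}\Big)D_{k_{j-1}+1}^2-\frac c2\ell_jR_{k_j}^2.$$

This proves (3.2) and $\sum_j\ell_jR_{k_j}^2<\infty$. Since $\Gamma<\infty$, it follows that $\sum_jR_{k_j}<\infty$.

Therefore $D_k$ converges for every saddle point, and $R_k\to0$. The map $g_S$ is continuous by (2.2), so any cluster point is a saddle point. Taking it as $w^*$ proves convergence. ∎

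The choice $\ell_j=\lceil j\log^2(j+1)\rceil$ gives a convergent schedule with $N(t)\asymp\sqrt t/\log t$.

## 4 Lower bounds

We construct a primal-dual oscillation of small frequency $\omega$. Each iteration changes its amplitude by a relative amount $O(\omega^2)$, while each regrouping adds, on average, a relative amount of order $\omega$. Choosing $\omega$ to be a small multiple of $n/t$ produces the exponent $n^2/t$.

### 4.1 A model problem

For small $\eta>0$ and $0<\omega\le\eta^2$, consider

$$\begin{aligned}\min\quad&\frac{y_1^2+y_2^2}{2\eta}+\frac{z_2^2}2\\
\text{s.t.}\quad&x+y_1+z_1=0,\quad \omega x=0,\quad \omega x+y_2+z_2=0,\quad 0\le y_1\le y_2.\end{aligned}\tag{4.1}$$

Denote the multipliers of the three equations by $\mu,\zeta,\nu$. The origin is the only saddle point. The block $x$ is in the first group and $z=(z_1,z_2)$ is in the second. The block $y$ is in the first group when $\sigma=0$ and in the second when $\sigma=1$. In this subsection, $c$, $C$ and the implicit constants are independent of $\eta$ and $\omega$.

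Let $\Pi$ be the projection onto the cone $\{0\le y_1\le y_2\}$. Its first coordinate is

$$\Pi_1(u,v)=\max\{0,\min\{u,(u+v)/2\}\}.$$

Put $r_1=x+y_1+z_1$, $r_3=\omega x+y_2+z_2$, $d=\bar x-x$ and $e=\bar y-y$. With $\kappa_0=\kappa$ and $\kappa_1=1$, the scheme (1.2) becomes

$$\begin{aligned}
&\kappa(1+2\omega^2)d=\mu-r_1+\omega(\zeta-\omega x)+\omega(\nu-r_3),\\
&\bar y=\frac{\eta}{1+\eta\kappa_\sigma}\,\Pi\big((\mu-r_1-\sigma d,\ \nu-r_3-\sigma\omega d)+\kappa_\sigma y\big),\\
&\bar r_1=\mu+\sigma e_1,\qquad\bar\mu=-\sigma e_1,\qquad\bar\zeta=\zeta-\omega\bar x,\\
&2\bar z_2=\nu-\omega\bar x-\bar y_2+\sigma e_2,\qquad\bar\nu=\bar z_2-\sigma e_2,\qquad\bar r_3=\nu-\bar\nu.
\end{aligned}\tag{4.2}$$

The *amplitude* is $\rho=(\kappa x^2+\zeta^2)^{1/2}$.

For use in Sect. 4.3 we allow small errors. Given $\sigma_k\in\{0,1\}$ and $\alpha_k\in[\underline\alpha,1]$, an *$\omega$-run* is a finite sequence with

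$$w^{k+1}=w^k+\alpha_k(\bar w^k-w^k)+\varepsilon^k,\qquad|\varepsilon^k|\le\omega^2\rho_k,$$

such that $\zeta^0\ne0$ and all other coordinates of $w^0$ have modulus at most $\omega^2|\zeta^0|$. Define

$$p_0=0,\quad p_{k+1}=(1-\alpha_k)p_k+\alpha_k\sigma_k,\quad s_k=|\sigma_{k+1}-\sigma_k|,\quad\gamma_k=(\sigma_k-\sigma_{k+1})p_{k+1},$$

$$Z_k=\sqrt\kappa\,x^k+\frac{\sigma_ky_1^k-r_1^k}{\sqrt\kappa}+\mathrm i\zeta^k,\qquad h(Z)=\Pi_1\Big(-\frac{\operatorname{Im}Z}\kappa,-\frac{\operatorname{Re}Z}{\sqrt\kappa}\Big),$$

and $\Phi(\theta)=-h(e^{\mathrm i\theta})\cos\theta$. Note that $|\gamma_k|\le s_k$.

**Lemma 4.1** *If $\eta$ is small enough, every $\omega$-run satisfies $|w^k|\le C\rho_k$, $\rho_{k+1}=(1+O(\omega))\rho_k$ and $|Z_k|=(1+O(\omega))\rho_k$. For a suitable choice of $\theta_k=\arg Z_k$,*

$$\log\frac{|Z_{k+1}|}{|Z_k|}=\frac{\eta\omega}{\sqrt\kappa}\gamma_k\Phi(\theta_k)+O(\eta^{3/2}\omega s_k+\omega^2), \tag{4.3}$$

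$$\theta_{k+1}-\theta_k=-\frac{\alpha_k\omega}{\sqrt\kappa}+O(\eta\omega s_k+\omega^2). \tag{4.4}$$

**Proof:** Let $V=|r_1|+2|\mu|+\frac12|r_3|+|\nu+\omega x|$. We first show by induction that

$$V\le\sqrt\eta\,\omega\rho,\qquad|y|\le2\eta\omega\rho. \tag{4.5}$$

These bounds hold initially. If they hold at some iteration, then (4.2) gives

$$\kappa d=\mu-r_1+\omega\zeta+O(\omega^2\rho),\qquad\bar y=\eta\omega\,\Pi(-\sigma\zeta/\kappa,-x)+O(\eta^{3/2}\omega\rho). \tag{4.6}$$

Thus $d=O(\omega\rho)$, $|\bar y|\le\frac32\eta\omega\rho$, and $\rho$ changes by a factor $1+O(\omega)$. Both $\bar\nu+\omega\bar x$ and $\bar r_3$ equal $\frac12(\nu+\omega x)+O(\eta\omega\rho)$. Hence

$$\bar V\le\tfrac34V+O(\eta\omega\rho)\le\tfrac78\sqrt\eta\,\omega\rho.$$

Averaging with weight $\alpha_k\ge\underline\alpha$ leaves a margin of at least $c\eta\omega\rho$ in both bounds. Since $\omega\le\eta^2$, this margin absorbs $\varepsilon^k$ and the change in $\rho$. This proves (4.5) and the first three assertions.

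Since $\Pi_1(0,v)=0$, (4.6) gives $\bar y_1^k=\sigma_k\eta\omega h(Z_k)+O(\eta^{3/2}\omega\rho_k)$. Also $Z_{k+1}-Z_k=O(\omega\rho_k)$. So $\delta_k=y_1^k-\eta\omega p_kh(Z_k)$ satisfies

$$\delta_{k+1}=(1-\alpha_k)\delta_k+O(\eta^{3/2}\omega\rho_k).$$

Induction gives $\delta_k=O(\eta^{3/2}\omega\rho_k)$.

By (4.2) and (4.6), $\kappa d+\sigma e_1-(\bar r_1-r_1)=\omega\zeta+O(\omega^2\rho)$. Together with $\bar\zeta-\zeta=-\omega\bar x$, this yields

$$Z_{k+1}=\Big(1-\frac{\mathrm i\alpha_k\omega}{\sqrt\kappa}\Big)Z_k+\frac{\sigma_{k+1}-\sigma_k}{\sqrt\kappa}\,y_1^{k+1}+O(\omega^2\rho_k).$$

Substitute $y_1^{k+1}=\eta\omega p_{k+1}h(Z_k)+O(\eta^{3/2}\omega\rho_k)$, divide by $Z_k$, and take logarithms. Because $h$ is positively homogeneous, the real and imaginary parts are (4.3) and (4.4). ∎

For a given frequency, a schedule might switch only at phases where nothing is gained. The next lemma shows that it cannot do so for most frequencies.

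**Lemma 4.2** *For every sufficiently small $\eta$ there is $C_0=C_0(\eta)\ge1$ with the following property. Let $n\le t$ be positive integers and $C_0\le G\le n^2/(C_0t)$. Then there is a nonempty set $\Omega\subset[1/t,\eta^2]$ of at most $\lceil n/G\rceil$ frequencies such that the following holds.*

*For any sequences $\sigma_k,\alpha_k$ and any $T\le t$ with $\sum_{k<T}s_k=n$, at least half of the $\omega\in\Omega$ are good. Here $\omega$ is good if every $\omega$-run $w^0,\dots,w^k$ with $k\le T$ satisfies*

$$\rho_k\ge e^{-G/10}\rho_0,\qquad\text{and}\qquad\rho_k\ge e^G\rho_0\ \text{ if }k=T. \tag{4.7}$$

**Proof:** *The mean gain.* The function $\Pi_1(u,v)$ is nondecreasing in $v$, and strictly increasing in $v$ where $|v|<u$. Thus $\Phi(\theta)+\Phi(\pi-\theta)\ge0$, with strict inequality on an interval. So the mean $\bar\Phi$ of $\Phi$ is positive.

Put $n_k=\sum_{l<k}s_l$. Summation by parts gives

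$$\sum_{l<k}\gamma_l=\sum_{l<k}\alpha_l\sigma_l(1-p_l)-\sigma_kp_k\ge\tfrac12\underline\alpha^2n_k-3. \tag{4.8}$$

Indeed, every term of the second sum is nonnegative, and it is at least $\underline\alpha^2$ when $(\sigma_{l-1},\sigma_l)=(0,1)$.

*The phases.* Let $\omega_0\le\eta^2/2$, to be chosen below. Divide $[\omega_0,2\omega_0]$ into $\lceil1/\omega_0\rceil$ equal intervals, and let $\Omega$ consist of their left endpoints. Split the indices $l<T$ with $s_l=1$ into consecutive batches of size $J=\lceil1/(\sqrt\eta\,\omega_0)\rceil$ and a remainder. Put $a_l=\kappa^{-1/2}\sum_{j<l}\alpha_j$. For a full batch $I$ define

$$D_I(\omega)=\sup_\theta\Big|\sum_{l\in I}\gamma_l\big(\Phi(\theta-\omega(a_l-a_{\min I}))-\bar\Phi\big)\Big|,\qquad D=\sum_ID_I.$$

These quantities do not depend on the run.

We use a simple form of the mean value inequality of [10]. For any integer $r\neq0$, majorizing the indicator of $[\omega_0,2\omega_0]$ by $e^{2-\omega^2/(2\omega_0^2)}$ gives

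$$\frac1{\omega_0}\int_{\omega_0}^{2\omega_0}\Big|\sum_{l\in I}\gamma_le^{-\mathrm ir\omega a_l}\Big|^2d\omega\le C\sum_{j,l\in I}e^{-r^2\omega_0^2(a_j-a_l)^2/2}\le\frac{CJ}{\omega_0},$$

because $|a_j-a_l|\ge c|j-l|$. The function $\Phi$ is Lipschitz, so its Fourier coefficients are absolutely summable. Hence $D_I$ has mean at most $C\sqrt{J/\omega_0}\le C\eta^{1/4}J$ on $[\omega_0,2\omega_0]$.

There are at most $n/J$ batches. Moreover, $D$ is $CJt$-Lipschitz and $\Omega$ has spacing at most $\omega_0^2$. By Markov's inequality, at least half of the $\omega\in\Omega$ satisfy

$$D(\omega)\le C(\eta^{1/4}n+Jt\omega_0^2). \tag{4.9}$$

*The growth.* Take such an $\omega$. By (4.4), throughout a batch $I$ the phase $\theta_l$ differs from $\theta_{\min I}-\omega(a_l-a_{\min I})$ by at most

$$C\big(\sqrt\eta+\omega_0^2(\max I-\min I)\big).$$

Use this and (4.9) on the batches completed before $k$. The remaining terms contribute $O(J)$. With (4.8), we get

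$$\sum_{l<k}\gamma_l\Phi(\theta_l)\ge\tfrac12\underline\alpha^2\bar\Phi\,n_k-C(\eta^{1/4}n+Jt\omega_0^2+J).$$

Now sum (4.3) and use $\eta\omega_0J\le2$. For some $c_1\in(0,1]$ and $C_1$, both independent of $\eta$,

$$\log(\rho_k/\rho_0)\ge c_1\eta\omega_0n_k-C_1(\eta^{5/4}\omega_0n+\omega_0^2t+1). \tag{4.10}$$

Require $C_1\eta^{1/4}\le c_1/60$, and choose $\omega_0=2G/(c_1\eta n)$. Then $\omega_0\ge G/n\ge1/t$, and

$$\omega_0\le\frac2{c_1\eta C_0},\qquad\omega_0^2t\le\frac{4G}{c_1^2\eta^2C_0}.$$

For large $C_0$ we have $2\omega_0\le\eta^2$, and each of the three error terms in (4.10) is at most $G/30$. The main term is nonnegative, and it equals $2G$ at $k=T$. This proves (4.7). ∎

From now on $\eta$ is fixed, small enough for Lemmas 4.1 and 4.2 and for Lemma 4.3 below.

### 4.2 Amplification on a quadratic program

**Theorem 4.1** *For all integers $1\le n\le t$ there is a convex quadratic program of the form (1.1), with $O(t/n)$ variables and constraints and a unique saddle point $w^*$, and there is $w^0\ne w^*$, such that every schedule with $N(t)\ge n$ gives*

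$$\max_{k\le t}\|w^k-w^*\|\ge c\exp(cn^2/t)\,\|w^0-w^*\|.$$

*The problem does not depend on the schedule, so the bound also covers adaptive and randomized rules.*

**Proof:** Put $n'=\lceil n/m\rceil$ and $G=n'^2/(C_0t)$. If $G<C_0$, the claim holds at $k=0$ for small $c$, with any fixed program that has a unique saddle point.

Otherwise take $\Omega$ from Lemma 4.2, applied to $(n',t,G)$. For each $\omega\in\Omega$ and each $i\in\{2,\dots,m-1\}$, take a copy of (4.1) with $x$ in block $1$, $y$ in block $i$ and $z$ in block $m$. Form the direct sum of these copies. Start each copy at $\zeta=1$, with all other coordinates zero. The copies evolve independently, $w^*=0$, and $\|w^0\|^2=(m-2)|\Omega|$.

If $N(t)\ge n$, some block $i$ changes group for the $n'$-th time at a time $T\le t$. At least half of its copies then have $\rho_T\ge e^G$. Thus $\|w^T\|^2\ge|\Omega|e^{2G}/(2\kappa)$, which proves the claim. ∎

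**Corollary 4.1** *Suppose at least two groupings are admissible. For $1\le n<t$ define*

$$\Lambda(n,t)=\inf_{N(t)\ge n}\ \sup\ \max_{k\le t}\frac{\|w^k-w^*\|}{\|w^0-w^*\|}.$$

*The infimum is over schedules of admissible groupings. The supremum is over problems (1.1), their saddle points $w^*$, and $w^0\neq w^*$. Then*

$$c\exp(cn^2/t)\le\Lambda(n,t)\le C\exp(Cn^2/t).$$

*In particular, $\Lambda(n,t)$ stays bounded if and only if $n=O(\sqrt t)$.*

**Proof:** The lower bound is Theorem 4.1. For the upper bound, let $j=\lceil n/2\rceil$ and $P=\lfloor t/j\rfloor\ge2$. Use one grouping at iterations $P-1,2P-1,\dots,jP-1$, and another at all other iterations. Then $N(t)=2j\ge n$, and Theorem 3.1 applies with $\Gamma=j/(P-1)\le4n^2/t$. ∎

### 4.3 Divergence on a fixed problem

When $N(t)/t\to0$, the useful frequencies tend to zero, so no fixed program from Theorem 4.1 is enough. We therefore place different frequencies at different scales of one convex function. Building a convex counterexample scale by scale is in the spirit of [1], although the construction here is different.

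A *module* for a block $i\in\{2,\dots,m-1\}$ consists of the four equations

$$v_1+y_1+z_1=0,\qquad v_2=0,\qquad v_3+y_2+z_2=0,\qquad u+z_3=0. \tag{4.11}$$

Here $(v,u)$ belongs to block $1$, $y$ to block $i$, and $z$ to block $m$. The costs of $y,z$ and the cone constraint on $y$ are those of (4.1). We keep the names $\mu,\zeta,\nu$ for the first three multipliers.

Take two modules for each $i$. Then $A_1=I$, and only $f_1$ remains to be chosen. With $r=Ax$, the first subproblem reads

$$\bar x_1=x_1+(\lambda-r-\xi)/\kappa,\qquad\xi\in\partial f_1(\bar x_1). \tag{4.12}$$

We call the components of $\xi$ in a module the *force* on that module.

In the last equation of (4.11), the residual and multiplier will start at zero. They then stay zero, so $\bar u=u-\xi_u/\kappa$. Restricting $v$ to the line $\mathbb R(1,\omega,\omega)$ turns the first three equations into (4.1).

**Lemma 4.3** *Let $\eta$ be small enough. Suppose a module starts with $y=0$. If its initial state and the forces on it at iterations $0,\dots,k$ have norm at most $W$, then its state and predictor at iteration $k$ have norm at most $C(k+1)W$.*

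**Proof:** Let $U=(r_1,\mu;\ v_2,\zeta;\ z_2-\nu,v_3,\nu)$. If the force, $y$ and $\bar y$ are set to zero, the map $U\mapsto\bar U$ is linear and independent of the grouping. It has three diagonal blocks:

- The first is $(r_1,\mu)\mapsto(\mu,0)$, which is nilpotent.
- The second is $\bar v_2=v_2+(\zeta-v_2)/\kappa$, $\bar\zeta=\zeta-\bar v_2$. Its eigenvalues have modulus $\sqrt{1-1/\kappa}$.
- The third is $\bar v_3=v_3+(\nu-v_3-z_2)/\kappa$, $\bar z_2=\bar\nu=(\nu-\bar v_3)/2$. Its eigenvalues are $0$, $1-1/\kappa$ and $1/2$.

Hence, for some norm $|\cdot|_*$ and some $\vartheta<1$, the actual update satisfies

$$|\bar U|_*\le\vartheta|U|_*+C(|y|+|\bar y|+W),\qquad|\bar y|\le C\eta(|U|_*+|y|+W),$$

with $C$ independent of $\eta$. So $V=|U|_*+\eta^{-1/2}|y|$ satisfies $\bar V\le(\vartheta+C\sqrt\eta)V+CW$. For small $\eta$, convexity gives $V\le CW$ throughout. The coordinates $v_1$ and $u$ then move by $O(W)$ per iteration, and $U,y,v_1,u$ determine the state. ∎

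**Theorem 4.2** *There is $C_*$, depending only on $m$, $\tau$ and the steps, with the following property. Suppose a prescribed schedule satisfies $N(t)\ge C_*\sqrt{t\log t}$ for all large $t$. Then there are a problem (1.1), with $8(m-2)$ equality constraints and a saddle point, and a starting point for which Algorithm 1 produces an unbounded sequence.*

**Proof:** Take $C_*=15m\sqrt{C_0}$. Let $t_0$ be a sufficiently large integer and $t_{j+1}=t_j^2$. Start one module $\mathsf a_0$ at $v_1=-z_1=t_0^{76}$, and set all other coordinates to zero.

We construct nonnegative convex functions $\Psi_j$ with $\Psi_j(0)=0$, modules $\mathsf a_j$, and times $k_j<t_j$ with the following properties.

(a) $\Psi_j$ is the sum of a $t_j^{41}$-Lipschitz convex function and a $t_j^{81}$-Lipschitz convex function. The latter depends only on the variable $v$ of $\mathsf a_j$.

(b) When $f_1=\Psi_j$, the module $\mathsf a_j$ satisfies $|\bar v_1^{k_j}|\ge Y_j+t_j^{76}$, where $Y_j=\max_{k<k_j}|\bar v_1^k|$. An empty maximum is zero.

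These hold with $\Psi_0=0$ and $k_0=0$. Assume them for $j$, and put

$$t=t_{j+1},\qquad E=t^{22},\qquad L=t^{34},\qquad K=t^{37},\qquad K'=\underline\alpha K/(4\kappa).$$

*Step 1: a new module and frequency.* At least $N(t)-\sqrt t\ge N(t)/2$ regroupings occur at times in $(k_j,t]$. So some block $i$ changes group at least $n=\lceil N(t)/(2m)\rceil$ times in that interval. Let $k_j+T$ be the time of its $n$-th such change.

By the choice of $C_*$, Lemma 4.2 applies with $G=50\log t$ to the schedule starting at $k_j$. Fix a good $\omega\ge1/t$, and a module $\mathsf b\ne\mathsf a_j$ for block $i$. By (a) and Lemma 4.3, the states and predictors of $\mathsf b$ up to iteration $k_j$ have norm at most $Ct_j^{42}\le E$. Coordinates without a module label refer to $\mathsf b$ below.

*Step 2: three new terms.* Let $\mathcal C$ be the set of points within distance $E$ of the line $\mathbb R(1,\omega,\omega)$. Let $\epsilon$ be the sign of the large coordinate in (b). Add to $\Psi_j$ the indicator of $\{v\in\mathcal C\}$ and the two hinge functions

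$$K\big(\epsilon v_1^{\mathsf a_j}-u-Y_j-\tfrac12t^{38}\big)_+,\qquad L\,(v_1+u-2K')_+ . \tag{4.13}$$

The first hinge lets $\mathsf a_j$ push $u$ upward. The second turns this displacement into a constant force on $v_1$, which starts the new oscillation.

All three terms are nonnegative and vanish at the predictors with $k<k_j$, so those iterations are unchanged. At iteration $k_j$, the indicator vanishes at the old predictor. By strong convexity of the subproblem, the hinges move that predictor by $O(K)$. The margin in (b) is $t^{38}$, so the first hinge is positive at the new predictor, and it contributes $-K$ to $\xi_u$.

At later iterations its contribution is nonpositive. The other terms always contribute at most $L+E$. Consequently, for $k_j\le k\le t$,

$$\bar u^k\ge\underline\alpha K/\kappa-E-(t+1)(L+E)\ge3K'.$$

The force of the second hinge on $v_1$ is $\chi_kL$ for some $\chi_k\in[0,1]$, and therefore

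$$\chi_k=1\quad\text{unless}\quad|\bar v_1^k|\ge K'. \tag{4.14}$$

*Step 3: reduction to the model.* Consider the shifted state

$$\hat w=(v_1,\ y,\ z_1,\ z_2,\ \mu,\ \zeta-L/\omega,\ \nu).$$

For $k\ge k_j$ we have $v^k\in\mathcal C$, so $v^k=v_1^k(1,\omega,\omega)+O(E)$. By (4.12), $\bar v$ is the projection onto $\mathcal C$ of the $v$-part of $x_1+(\lambda-r-\xi')/\kappa$. Here $\xi'$ is the force of the finite-valued terms, and its $v$-part is $(\chi_kL,0,0)+O(E)$.

The projections onto $\mathcal C$ and onto its axis differ by at most $E$. The vectors $(L,0,0)$ and $(0,L/\omega,0)$ have the same projection onto the axis. The other subproblems do not involve $\zeta$, and their solutions are $C$-Lipschitz in their inputs. Thus $\hat w^k$ follows the model iteration with an additive error

$$O\big(E+(1-\chi_k)L\big). \tag{4.15}$$

Let $\rho_k$ be its amplitude. At time $k_j$, the coordinate $\zeta-L/\omega$ has modulus between $L/2$ and $2tL$, and all others are at most $E$. So the initial condition of an $\omega$-run holds.

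Suppose $\hat w^{k_j},\dots,\hat w^k$ is an $\omega$-run, with $k<k_j+T$. By (4.7),

$$\omega^2\rho_k\ge t^{-2}t^{-5}L/2=t^{27}/2,$$

which dominates (4.15) if $\chi_k=1$. If $\chi_k\ne1$, then (4.14) and Lemma 4.1 give $K'\le|\bar v_1^k|\le C(\rho_k+L)$. Hence $\omega^2\rho_k\ge ct^{35}$, which again dominates (4.15).

By induction, the sequence is an $\omega$-run up to time $k_j+T$. Its final amplitude is at least $t^{50}L/2>t^{80}$.

*Step 4: restoring (a) and (b).* Let $k^*\le t$ be the first time with $\rho_{k^*}\ge t^{80}$, and let $Y=\max_{k<k^*}|\bar v_1^k|$. By (3.1), $|v_1^{k^*}|\le\max\{E,Y\}$. At each iteration between $k_j$ and $k^*$, the multiplier $\zeta$ changes by at most $|\bar v_2^k|\le Y+CE$. Hence $t^{80}\le Ct(Y+L)$, so $Y\ge ct^{79}$.

The running maximum of $|\bar v_1^k|$ must therefore increase by at least $ct^{78}\ge t^{76}$ at some iteration $k_{j+1}<k^*$. Since $|\bar v_1^k|=O(K)$ for $k\le k_j$, we have $k_{j+1}>k_j$.

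Up to iteration $k_{j+1}$, the normal vectors to $\mathcal C$ that appear in (4.12) have norm $O(t^{80})$, by Lemma 4.1. They are therefore also subgradients of $t^{81}\operatorname{dist}(v,\mathcal C)$. Replacing the indicator by this function leaves these iterations unchanged.

Call the resulting sum $\Psi_{j+1}$, and put $\mathsf a_{j+1}=\mathsf b$. Then (b) holds. Property (a) holds because $\Psi_j$ and the two hinges together have Lipschitz constant $O(t^{40.5})\le t^{41}$.

*Step 5: the limit.* The difference $\Psi_{j+1}-\Psi_j$ is convex and nonnegative, and it vanishes on the ball of radius $t_{j+1}^{22}$ about the origin. So $f_1=\lim_j\Psi_j$ is finite, convex and minimized at $0$. The origin is then a saddle point.

Each difference also vanishes at the predictors with $k<k_j$. Hence the run for $f_1$ agrees with the run for $\Psi_{j+1}$ at all iterations before $k_{j+1}$. By (b) and Step 2,

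$$\|\bar w^{k_j}\|\ge t_j^{76}-O(t_j^{74})\to\infty.$$

Since $\bar w^k=w^k+(w^{k+1}-w^k)/\alpha_k$ and $\alpha_k\ge\underline\alpha$, the sequence $w^k$ is unbounded. ∎

## 5 Conclusions

The choice of grouping in the partial PPA block-wise ADMM can be revised during a run, but only rarely. We assumed that $\beta$ and $\tau$ are fixed and that the first and last blocks keep their groups. If at least two groupings are admissible, the best schedule with $n$ regroupings in $t$ iterations has worst-case amplification between $c\exp(cn^2/t)$ and $C\exp(Cn^2/t)$. The critical exponent for convergence on all finite-dimensional problems is then $1/2$. Frequent regrouping therefore calls for a different update. For example, projective splitting [4] can reorder its subproblems because it corrects in one fixed metric.

Two questions remain open. For convergence on a fixed problem, our bounds leave a logarithmic gap around $\sqrt t$. Also, our lower bounds do not cover a proximal parameter that changes with the grouping.
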